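# A Limit Law for Line Search Newton Iterations on Random Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method with a line search can stall at a point where the Jacobian is singular, and no general convergence theorem covers its passage through a region containing such points. We determine how the method behaves on a typical large problem. The problem consists of $n$ real quadratic equations in $n$ unknowns with Gaussian (Kostlan) coefficients. The iteration starts at the origin, uses the unmodified Newton direction, and steps to the first local minimizer of the residual norm. For every small $\varepsilon>0$, with probability tending to one, the residual falls from about $\sqrt n$ to $n^{-1/4+\varepsilon}$ in $(3\pi/\sqrt8+o(1))\sqrt n$ iterations. Until then, the relative residual at iteration $k$ is $\cos^{3/2}\big(\sqrt2\,k/(3\sqrt n)\big)+o(1)$. The iterates jump across the singular set: the Jacobian determinant changes sign at a typical step with probability tending to $1/2$. Convergence to an exact root is not asserted.

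## 1 Introduction

The standard way to globalize Newton's method for a square system $F(x)=0$ is to compute
$$d_k=-F'(x_k)^{-1}F(x_k),\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$
with a steplength that decreases $\|F\|$. The usual convergence theory assumes that $F'$ stays uniformly nonsingular.

Powell [14] showed that without this assumption the iterates can converge to a point that is neither a root nor a stationary point of $\|F\|$. Byrd, Marazzi and Nocedal [5] traced this failure to a curvature condition that forces short steps near a singular point. They also observed that such points are abundant and yet often fail to attract the iteration, and they asked why. Related failures in minimization were constructed by Mascarenhas [10] and by Jarre and Toint [8].

These results show that failure is possible, but not what to expect. In this paper we analyze (1.1), with the steplength rule of [5, Theorem 2.2], on a Gaussian system of $n$ quadratic equations, starting from the origin. With probability tending to one, the method does not stall before it has reduced the residual by a factor $n^{-3/4+\varepsilon}$. Its progress follows a deterministic curve, and the number of iterations is asymptotic to $3.33\ldots\sqrt n$. The proof ends at this residual level, just before the steplengths cease to be small.

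Average-case results for polynomial systems have mostly concerned methods designed for the analysis. Over the complex numbers, continuation paths avoid the singular set, and this underlies the solution of Smale's 17th problem [2, 9]. Over the reals the singular set has codimension one.

The closest work on the real problem is that of Montanari and Subag [11, 12]; see also [16]. For $n$ homogeneous equations of bounded degree, their Hessian descent method finds a point in the quadratic convergence region of a root. It requires the number of unknowns to exceed $n$ by a multiple of $\sqrt{n\log n}$. We obtain only a small residual, but we treat square systems and the ordinary Newton iteration.

Deterministic limit curves are known for first order methods on random problems [3, 13]. Those arguments do not apply here, because every Newton step inverts an ill-conditioned matrix that is strongly correlated with the earlier ones. We know of no previous average-case analysis of (1.1) for large real systems.

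Conditioning a Gaussian input on the history of an algorithm is a familiar device [4]. For Newton's method it produces determinant weights, as in the Kac–Rice formula [1]. We control them by combining Schur complement arguments from random matrix theory [6] with one observation: the randomness introduced by the last $h$ steps enters only the last $h$ determinants.

Section 2 states the result. Section 3 describes the properties of the history that the proof maintains. Sections 4 and 5 analyze the next direction and the next line search, and section 6 completes the argument.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $P_E$ for orthogonal projection onto $E$, and $a\odot b=(ab^T+ba^T)/2$. Constants $c,C$ depend only on $\varepsilon$ and may change from line to line. The symbols $\lesssim$ and $\asymp$ denote relations up to such constants. We set
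$$\ell=\log n,\qquad M=e^{\sqrt\ell},\qquad L=\lceil M^3\rceil ,$$
and write $a\prec b$ for $a\le\ell^Cb$. Thus $M$ exceeds every power of $\ell$, while $M^C=n^{o(1)}$.

## 2 Random Quadratic Systems

Let $Q_1,\dots,Q_n$ be independent standard Gaussian elements of the space of symmetric matrices of order $n+1$ with the Frobenius norm. Define $Q(a,b)=(a^TQ_ib)_{i\le n}$ and
$$F(x)=Q(X,X),\qquad X=(1,x). \tag{2.1}$$
The components of $F$ are independent, with covariance $(1+x\cdot y)^2$. This is the Kostlan, or Shub–Smale, model [15]. We identify a direction $v\in\mathbb R^n$ with $(0,v)$, so that $F'(x)v=2Q(X,v)$.

**Theorem 2.1** *Apply (1.1) to (2.1) with $x_0=0$, where $\alpha_k$ is the first positive local minimizer of $\|F(x_k+\alpha d_k)\|$. Fix $0<\varepsilon\le1/10$, and let $K$ be the first index with $\|F(x_K)\|\le n^{-1/4+\varepsilon}$. Put $\omega=\sqrt2/3$. As $n\to\infty$, the following statements hold.*

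*(i) With probability tending to one, the iteration is well defined up to a finite $K$. Moreover,*
$$K/\sqrt n\to\frac{\pi}{2\omega}=\frac{3\pi}{\sqrt8}\quad\text{in probability.}$$

*(ii) In probability,*
$$\max_{k\le K}\left|\left(\frac{\|F(x_k)\|}{\|F(x_0)\|}\right)^{2/3}-\cos\frac{\omega k}{\sqrt n}\right|\to0 .$$

*(iii) For fixed $\tau<3\pi/\sqrt8$, uniformly in $1\le k\le\tau\sqrt n$,*
$$\mathbb P\big(\det F'(x_{k-1})\det F'(x_k)<0\big)\to\tfrac12 .$$

Since the residual never increases, the theorem excludes, with probability tending to one, convergence to any point whose residual exceeds $n^{-1/4+\varepsilon}$.

To describe one step, write $f_k=F(x_k)$, $\hat f_k=f_k/\|f_k\|$, $J_k=F'(x_k)$ and $R_k=\|X_k\|$. Define
$$v_k=\frac{d_k}{\|d_k\|},\quad t_k=\alpha_k\|d_k\|,\quad \sigma_k=\frac{\|J_kv_k\|}{R_k},\quad q_k=Q(v_k,v_k),\quad\kappa_k=\hat f_k\cdot q_k .$$
Then $f_{k+1}=(1-\alpha_k)f_k+t_k^2q_k$. The natural scales are
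$$T_k=\Big(\frac{\|f_k\|R_k}{n}\Big)^{1/3},\qquad\rho_k=\frac{R_k}{T_k},\qquad m_k=\frac n{\rho_k^2}.$$
Let $\psi(s)=\|F(x_k+sT_kv_k)\|^2/(nT_k^4)$. Direct differentiation gives, with subscripts omitted,
$$\tfrac12\psi'(s)=2\frac{\|q\|^2}{n}s^3-\sigma+\frac\kappa\rho\Big(2s-\frac{3\sigma s^2}m\Big)+\frac{\sigma^2s}m . \tag{2.2}$$
We measure the outcome of the step by
$$\xi_k=\frac{t_k^2}{T_k^2},\qquad\eta_k=\frac{\|f_k\|^2-\|f_{k+1}\|^2}{3nT_k^4},\qquad A_k=\frac{nt_k^2}{R_k^2}=m_k\xi_k .$$

The term containing $\kappa$ is the curvature term that causes stalling in [5]. We will show that it is nearly always negligible, that $\|q\|^2\approx n$, and that $\sigma\approx\sqrt2|Z|$ with $Z$ standard normal. Then $s^3\approx\sigma/2$, and $\xi_k,\eta_k$ have approximate means
$$a_1=\mathbb E\Big|\frac Z{\sqrt2}\Big|^{2/3}=\frac{\Gamma(5/6)}{\sqrt\pi},\qquad a_2=\mathbb E\Big|\frac Z{\sqrt2}\Big|^{4/3}=\frac{\Gamma(7/6)}{\sqrt\pi}.$$
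The reflection formula gives $a_1a_2=1/3$.

## 3 The History of the Iteration

The history at iteration $k$ is $\mathcal T_k=(f_0,(d_j,q_j)_{j<k})$. It determines $x_j$ and $f_j$ for $j\le k$.

Let $V_j=\operatorname{span}(X_0,\dots,X_j)$, with $V_j=\{0\}$ for $j<0$. Let $e_0=X_0,e_1,\dots$ be the Gram–Schmidt basis, and write
$$v_i=\theta_ie_{i+1}+\sum_{j<i}\mathsf C_{ji}v_j .$$

Put $\gamma=\varepsilon/10$. Step $i$ is *short* if $A_i<n^\gamma$. An index is *exceptional* if the preceding step is short, and *ordinary* otherwise. A *stretch* is a set of indices $\{iL,\dots,(i+1)L-1\}$.

**Definition 3.1** *The history $\mathcal T_k$ is* good *if $k\le4\sqrt n$, $|\|f_0\|^2/n-1|\le1/\ell$, and the steps $i<k$ satisfy $\|f_i\|>n^{-1/4+\varepsilon}$ and the following conditions.*

* *(G1) $A_i\ge\ell^{-4}$ and $\sum_i\min(1,1/A_i)\le M$. None of the first $L$ steps is short, and short steps are more than $L$ apart.*
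* *(G2) $\sigma_i,\xi_i,\eta_i,|\kappa_i|/\rho_i\le M$. If $i$ is ordinary, then $\sigma_i,\xi_i\le\ell$ and $|\kappa_i|\le\rho_i$.*
* *(G3) On every completed stretch, the averages of $\xi_i$ and $\eta_i$ are within $1/\ell$ of $a_1$ and $a_2$.*
* *(G4) $\theta_i\ge\ell^{-5}$. The entries $\mathsf C_{i-1,i},\mathsf C_{i-2,i}$ with $i$ exceptional are at most 2 in absolute value. If $\mathsf C_0$ consists of these entries alone, then $\|\mathsf C-\mathsf C_0\|\le n^{-\gamma/5}$.*

*A good history is* active *if $\|f_k\|>n^{-1/4+\varepsilon}$.*

For $\beta=(\beta_0,\dots,\beta_{k-1})$, let $\|\beta\|_h$ be the norm of its last $h$ entries, or of all its entries if $h\ge k$. Put $t=(t_0,\dots,t_{k-1})$ and
$$\delta_k=\min(1,1/A_{k-1})+1/m_k,\qquad \delta_0=1/m_0 .$$

**Lemma 3.2** *Suppose that $\mathcal T_k$ is good. Then, uniformly for $j\le k$:*

*(a) The singular values of $\mathcal V=[v_0,\dots,v_{k-1}]$ lie between $c\ell^{-5}$ and $C$. The matrix $((v_i\cdot v_l)^2)_{i,l<k}$ has an inverse with absolute row sums $\prec1$.*

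*(b) $(\|f_j\|/\sqrt n)^{2/3}=\cos(\omega j/\sqrt n)+o(1)$, $\ R_j^2\asymp1+\sum_{i<j}t_i^2$, and $R_j^{4/3}\asymp1+jn^{-1/3}$.*

*(c) $n^{2\varepsilon/3}\lesssim m_j\lesssim n^{2/3}$ and $m_j\gtrsim m_k+k-j$. Hence $\sum_j1/m_j\lesssim\ell$ and $\sum_j\delta_j\lesssim M$.*

*(d) For $h\le k$ we have $n\|t\|_h^2/R_k^2\lesssim Mh(m_k+h)$. For $10L\le h\le k$ the left side is $\asymp h(m_k+h)$. Also $(k+1)(m_k+k)\lesssim n$.*

**Proof.** Let $E=[e_1,\dots,e_k]$ and $\Theta=\operatorname{diag}(\theta_i)$. Since $\mathsf C_0^2=0$,
$$\mathcal V=E\Theta(I-\mathsf C)^{-1}=E(B+\Delta),\qquad B=\Theta(I+\mathsf C_0),\quad\|\Delta\|\lesssim n^{-\gamma/5}.$$
The matrix $B$ is diagonal except for one block of order three at each exceptional index. It satisfies $\|B\|\lesssim1$ and $\|B^{-1}\|\lesssim\ell^5$. This proves the singular value bounds, and shows that $\theta_i=1-o(1)$ at ordinary indices.

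The entrywise squares of $\mathcal V^T\mathcal V$ and $B^TB$ differ by a matrix with absolute row sums $O(\|\Delta\|)$. The second square is block diagonal. It is also a principal submatrix of $B^TB\otimes B^TB$, so its least eigenvalue is $\gtrsim\ell^{-20}$. This proves (a).

Next define
$$S_j=1+\sum_{i<j}t_i^2,\qquad u_j=(\|f_j\|/\sqrt n)^{2/3},\qquad w_j=S_j^{2/3}n^{-1/6}.$$
We always have $m_j\lesssim n^{2/3}$, and $m_j\gtrsim n^{2\varepsilon/3}$ as long as $w_j\lesssim1$. A step changes $\|f\|^2$ by the fraction $3\eta/m$, and changes $R$ by at most the fraction $(Mm/n)^{1/2}$. Therefore $\|f\|,R,T,m$ change by factors $1+o(1)$ over $10L$ steps.

Each stretch meets only a bounded number of the blocks of order three. By (G2) and (G3), they contribute a negligible part of $S_j$. Thus $R_j^2=(1+o(1))S_j$ and $m_j=(1+o(1))\sqrt n\,u_j/w_j$. The changes over a stretch are consequently
$$\Delta u=-(a_2+o(1))\,\frac{wL}{\sqrt n},\qquad\Delta w=\big(\tfrac23a_1+o(1)\big)\frac{uL}{\sqrt n}, \tag{3.1}$$
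with $u_0=1+o(1)$ and $w_0=n^{-1/6}$.

This is Euler's method for a harmonic oscillator with squared frequency $\frac23a_1a_2=\omega^2$. Gronwall's inequality keeps $w_j$ bounded and gives $u_j=\cos(\omega j/\sqrt n)+o(1)$. Since $w_j$ increases, (3.1) also gives $w_j\asymp n^{-1/6}+j/\sqrt n$. This proves (b).

The first relation in (3.1) yields
$$u_k+(k-j)w_j/\sqrt n\ \lesssim\ u_j\ \lesssim\ u_k+(k-j)w_k/\sqrt n .$$
This proves (c). It also shows that $nT_j^2/R_k^2\lesssim m_k+k-j$, with the reverse inequality for $j\ge k/2$. Summing with (G2) or (G3) gives the bounds on $\|t\|_h$. The last assertion follows by taking $h=k$, and is immediate if $k<10L$. $\square$

For fixed $k$, define
$$\nu(h)=n\operatorname{dist}(X_k,V_{k-h})^2/R_k^2,$$
and let $\varphi_h$ be the unit vector along $X_k-P_{V_{k-h}}X_k$. Then $\nu(h)=n$ for $h>k$. For $h\le k$, part (a) shows that $\nu(h)$ agrees with $n\|t\|_h^2/R_k^2$ up to a power of $\ell$. Together with (G1) and (d), this gives
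$$\nu(h)\ge M^{-C}hn^\gamma\quad(2\le h\le k+1),\qquad\sum_{h=1}^k\frac1{\nu(h)}\le M^C\delta_k . \tag{3.2}$$
The first inequality also holds for $h=1$ when $k$ is ordinary.

We will use one more consequence of (a). For a bilinear form $G$ on the span of the $v_j$, and $i<l\le k$,
$$\sum_{i\le j<l}\big[G(x_j-x_i,v_j)^2+G(x_l-x_j,v_j)^2\big]\prec\|G\|^2\sum_{i\le j<l}t_j^2 . \tag{3.3}$$
This is the Rademacher–Menshov argument. Each chord is a sum of $O(\ell)$ dyadic chords $z$, and $\sum_jG(z,v_j)^2\lesssim\|G\|^2\|z\|^2$ for each of them.

## 4 The Newton Direction

Fix an active history $\mathcal T_k$. Write
$$V=V_k,\qquad V'=V\cap e_0^\perp,\qquad W=V^\perp,$$
and omit the subscript $k$ from $X,R,v,\theta,m,\rho,\delta$.

A statement holds *with overwhelming probability* (w.o.p.) if the probability that $\mathcal T_k$ is active and the statement fails is $O(n^{-D})$ for every $D$, uniformly in $k$. Polynomially many such statements may be used together, including statements about earlier iterations. A net argument gives, w.o.p.,
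$$\|Q(a,b)\|\lesssim\sqrt n\,\|a\|\|b\|\quad\text{for all }a,b. \tag{4.1}$$

### 4.1 The conditional distribution

**Lemma 4.1** *Given $\mathcal T_k$, the law of $Q$ is the Gaussian law conditioned on*
$$Q(e_0,e_0)=f_0,\qquad2Q(X_j,d_j)=-f_j,\qquad Q(v_j,v_j)=q_j\quad(j<k), \tag{4.2}$$
*and weighted by $\prod_{j<k}|\det J_j|$. Almost surely, $J_k$ is nonsingular and $d_k\notin V$.*

**Proof.** We use induction. Call a symmetric form $H$ *free* if $H(X_i,X_j)=0$ for all $i,j\le k$ with $|i-j|\le1$. Adding free forms to the $Q_i$ is exactly what preserves (4.2).

The vectors $Q(X,X_j)$, $j\le k-2$, and the matrix $Q(X,\cdot)|_W$ therefore have a joint density. For $k\ge1$, the remaining vectors are $f_k$ and $Q(X,X_{k-1})=(1-\alpha_{k-1}/2)f_{k-1}$. They are almost surely linearly independent, because $\alpha_{k-1}=o(1)$ and $q_{k-1}$ has a density. The last assertion follows.

The fibers of $Q\mapsto d_k$ are the affine spaces $2Q(X,d)=-f_k$. The derivative of this map is $\dot Q\mapsto-2J_k^{-1}\dot Q(X,d)$. Its normal Jacobian is $|\det J_k|^{-1}$ times a positive factor that is constant on the fiber. By the coarea formula, conditioning on $d_k$ introduces the weight $|\det J_k|$. Conditioning on $q_k$ is then linear. $\square$

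A perturbation $Q+\zeta H$, with $\zeta\in\mathbb R^n$, changes each $J_j$ by a matrix of rank at most one. Each determinant is thus affine in $\zeta$ for fixed $H$, and affine in $H$ for fixed $\zeta$.

If a Gaussian law $\mathbb P_0$ is weighted by the absolute value of a polynomial $p$ of degree at most $h$, the resulting law satisfies
$$\mathbb P(\mathcal E)\le3^h\,\mathbb P_0(\mathcal E)^{1/2}. \tag{4.3}$$
Indeed, the hypercontractive inequality $\|p\|_4\le3^{h/2}\|p\|_2$ [7, Chapter 5] implies $\|p\|_2\le3^h\|p\|_1$, and Cauchy–Schwarz gives (4.3).

For $w\in W$ and $\varphi\in V\cap V_{k-h}^\perp$, the form $\varphi\odot w$ is free and leaves $J_0,\dots,J_{k-h}$ unchanged. A row or column of $Q(\varphi,\cdot)|_W$ is therefore, given everything else, Gaussian with a weight of degree less than $h$.

### 4.2 Small singular values

Let $\lambda$ be a unit vector determined by $\mathcal T_k$. Let $\mathcal D$ denote the data $\mathcal T_k$, $Q|_{V\times V}$ and $\lambda^TQ$.

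Choose integers $2=h_1<\dots<h_I=k+1$ whose consecutive ratios lie between $n^{\gamma/10}$ and $n^{\gamma/4}$. If $k$ is too small for this, take only $2$ and $k+1$, and if $k\le1$ take only $2$. Then $I\lesssim1$. By Lemma 3.2 and (3.2),
$$h_{i+1}n^{\gamma/2}\le\nu(h_i)\le\ell^{-2}\nu(h_{i+1}). \tag{4.4}$$

**Lemma 4.2** *Let $\mathcal S\subset\lambda^\perp$ be a subspace of dimension $n-k+O(1)$ determined by $\mathcal D$. W.o.p., for $\ell^4\le b\le n^{3/4}$, the $b$-th smallest singular value of $P_{\mathcal S}J_k|_W$ is $\lesssim Rb/\sqrt n$.*

**Proof.** By interlacing, we may delete a bounded number of rows or columns and assume that the matrix is square. For a square matrix $Y$ put
$$N_Y(z)=z^2\operatorname{tr}(YY^T+z^2I)^{-1}.$$
Note that $N_Y(z)/z^2$ decreases with $z$.

Consider first $Y=B+r\Xi$. Suppose that each row or column of $\Xi$, in any bases determined by $B$, is conditionally standard Gaussian with a weight of degree at most $h$. Put $\mu=nr^2\ge h\ell^4$. Assume either that $N_B(b/\sqrt n)\asymp b$ for $\mu/\ell\le b\le\mu\ell$, or that $B=0$ and $\mu\asymp n$. We claim that, w.o.p.,
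$$N_Y(b/\sqrt n)\asymp b\qquad(h\ell^3\le b\le c\mu). \tag{4.5}$$

Take $B=\operatorname{diag}(s_i)$, and write $N=N_Y(z)$. Let $y_i$ be row $i$ of $Y$, let $Y_i$ be $Y$ without that row, and put $G_i=(Y_i^TY_i+z^2I)^{-1}$. The Schur complement formula gives
$$N=\sum_i\frac1{1+y_i^TG_iy_i},\qquad z^2\operatorname{tr}G_i=N+O(1).$$
Gaussian concentration and (4.3) give $z^2y_i^TG_iy_i\lesssim s_i^2+r^2(N+h\ell^2)$. At $z=\mu/\sqrt n$, either $N\ge\mu$, or this inequality yields $N\gtrsim N_B(z)\gtrsim\mu$.

Now take any $z$ for which $N\ge h\ell^2$, and put $\chi=z^2+r^2N$. The same concentration argument gives
$$y_i^TG_iy_i\asymp s_i^2(G_i)_{ii}+r^2N/z^2 .$$
Column $i$ of $Y_i$ consists entirely of entries of $r\Xi$. A second Schur complement, and concentration for that column, give $(G_i)_{ii}\asymp1/\chi$. Consequently
$$N\asymp\frac{z^2}{\chi}\,N_B(z'),\qquad z'=\frac\chi z=z+\frac{r^2N}z . \tag{4.6}$$

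Since $N\le\chi/r^2$, we have $N_B(z')/z'^2\lesssim r^{-2}$. Monotonicity and the hypothesis on $B$ imply $z'\gtrsim\mu/\sqrt n$. For $z\le c\mu/\sqrt n$, it follows that $\chi\asymp r^2N$. Then (4.6) reads $N_B(z')/z'^2\asymp r^{-2}$, which forces $z'\asymp\mu/\sqrt n$ and $N\asymp z\sqrt n$.

Halving $z$ reduces $N$ by at most a factor of four. We can therefore repeat this argument at successive dyadic values, with the same constants each time. This proves (4.5).

For $a\in V$ put $Y(a)=\sqrt2P_{\mathcal S}Q(a,\cdot)|_W$. Let $p_0=X/R$ and $p_i=P_{V_{k-h_i}}X/R$, so that $p_I=0$. Apply (4.5) successively to
$$Y(p_{i-1})=Y(p_i)+Y(p_{i-1}-p_i),\qquad i=I,\dots,1 .$$
Here $h=h_i$ and $\mu\asymp\nu(h_i)$, and (4.4) supplies the hypothesis at each stage. There are boundedly many stages.

Finally apply (4.5) to $Y(p_0)=Y(p_i)+Y(p_0-p_i)$ for each $i$. The ranges overlap, so $N_{Y(p_0)}(b/\sqrt n)\asymp b$ for $2\ell^3\le b\le cn$. For $D\ge1$, the number of singular values of a matrix $Y$ below $z$ is at least $N_Y(z/D)-2N_Y(z)/D^2$. Taking $D$ to be a large constant finishes the proof. $\square$

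### 4.3 Near orthogonality to the earlier directions

**Lemma 4.3** *The following estimates hold w.o.p.*

*(i) If $H$ is a free form supported on $V\times V$, determined by $\mathcal T_k$ and $\lambda^TQ$, then*
$$|H(X,v)|\lesssim\ell^2\theta R\,\|H\|_F/\sqrt n .$$

*(ii) If $w\in W$ is determined by $\mathcal D$ and $Q(V_{k-h},\cdot)$, where $1\le h\le k+1$, then*
$$|w\cdot v|\lesssim\ell^2\theta\,\|w\|/\sqrt{\nu(h)} .$$

*(iii) For $k\ge1$,*
$$|e_k\cdot v|\lesssim t_{k-1}/\|d_k\|+\ell^2\theta/\sqrt{\nu(1)} .$$

**Proof.** In case (ii) put $H=\varphi_h\odot w$. The assertion then has the same form as (i). Normalize $\|H\|_F=1$, and consider the family $Q+\zeta H$ with $\zeta\perp\lambda$.

Let $K_0$ be the kernel of $H(X,\cdot)$ in $\mathbb R^n$. We may assume that it is a hyperplane. Put $W_0=W\cap K_0$, and let $\mathcal S$ be the orthogonal complement of $\lambda$, $f_k$ and $J_k(V'\cap K_0)$. Let $\Lambda\subset\mathcal S$ be spanned by the $\lceil\ell^4\rceil$ lowest left singular vectors of $Y=P_{\mathcal S}J_k|_{W_0}/R$, including null vectors. All these objects are constant along the family. Lemma 4.2 gives
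$$\|P_\Lambda Y\|\lesssim\ell^4/\sqrt n . \tag{4.7}$$

The determinant of $J_j$ depends on $\zeta\in\mathcal S$ only through its inner product with
$$b_j=P_{\mathcal S}\operatorname{adj}(J_j)^TH(X_j,\cdot),$$
and $b_j$ is also constant along the family. We show that $\Lambda$ is nearly orthogonal to the span of $b_0,\dots,b_{k-2}$.

Orthogonalize these vectors in increasing order of $j$. Let $U_i$ be the space contributed by $k-h_{i+1}<j\le k-h_i$. If $U_i\ne\{0\}$, then $U_i$ and $W_0$ do not depend on the matrix $P_{\mathcal S}Q(\varphi_{h_i},\cdot)|_W$. In case (ii) this uses the fact that $b_j=0$ for $j\le k-h$.

Put $b=\lceil h_{i+1}\ell^4\rceil$, and let $E$ be spanned by the $b$ lowest right singular vectors of $(I-P_{U_i})Y$. By Lemma 4.2, that matrix has norm $\lesssim b/\sqrt n$ on $E$.

For a unit vector $a\in U_i$, the row $a^TY$ contains a conditionally Gaussian row of variance $\asymp\nu(h_i)/n$, with a weight of degree less than $h_i$. The space $E$ does not depend on that row. By (4.3) and the Gaussian small ball bound,
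$$\|P_EY^Ta\|\gtrsim\sqrt{b\,\nu(h_i)/n}$$
except with probability $e^{-cb}$. A net of mesh $n^{-2}$ has $e^{O(h_{i+1}\ell)}$ points, so by (4.1) the estimate holds for all such $a$. Combining it with (4.7) and (4.4), we obtain
$$\|P_{U_i}P_\Lambda\|^2\lesssim b/\nu(h_i)=o(1).$$

The component of $\zeta$ in $\mathcal S$ orthogonal to $b_0,\dots,b_{k-1}$ is standard Gaussian, with no weight. By the last estimate, its projection onto $\Lambda$ has variance at least $1/2$ in all but at most one direction.

Choose $a$ with $H(X,a)=1$, taking $a\in V'$ in case (i) and $a$ parallel to $w$ in case (ii). Along the family, $J_ka$ changes by $2\zeta$. Hence $\|P_\Lambda J_ka\|\gtrsim\ell^2$ w.o.p. Since $P_\Lambda J_kv=0$, (4.7) gives
$$|H(X,v)|\,\|P_\Lambda J_ka\|\lesssim R\theta\ell^4/\sqrt n .$$
This proves (i) and (ii).

For (iii), undo the conditioning on $q_{k-1}$ and write $Q=Q^\circ+\zeta\,e_k\odot e_k$. The vector $\zeta=Q(e_k,e_k)$ is standard Gaussian given $Q^\circ$ and the earlier data, since it enters none of $J_0,\dots,J_{k-1}$.

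The line search uses $\zeta$ only through $\|\zeta\|$ and its projection onto the span of $f_{k-1}$ and $Q^\circ(v_{k-1},v_{k-1})$. Condition on these quantities. This fixes $X$ and leaves the rest of $\zeta$ uniform on a sphere of radius $\asymp\sqrt n$.

Let $\mathcal S$ be orthogonal to those two vectors and to $Q^\circ(X,V)$, and define $\Lambda$ as before with $W_0=W$ and $\lambda=\hat f_{k-1}$. Then $\|P_\Lambda\zeta\|\gtrsim\ell^2$ w.o.p. Project the Newton equation $2Q(X,d_k)+Q(X,X)=0$ onto $\Lambda$. With $s=X\cdot e_k=R\sqrt{\nu(1)/n}\le t_{k-1}$, we get
$$s\,|2d_k\cdot e_k+s|\,\|P_\Lambda\zeta\|\lesssim R\theta\|d_k\|\ell^4/\sqrt n ,$$
which proves (iii). $\square$

From now on let $g=\hat f_k^TQ$ be the equation in the direction of the current residual. Write $P_Vv=\sum_{j<k}c_jv_j$, and let $\mathbf c=(c_j)$.

**Lemma 4.4** *Let $\beta\in\mathbb R^k$ be determined by $\mathcal T_k$ and $g$, with $\beta_{k-1}=0$. Then, w.o.p.,*
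$$|\beta\cdot\mathbf c|\prec\frac{|\beta_{k-2}|}{\sqrt{\nu(1)}}+\sum_{h=2,4,8,\dots<k}\frac{\|\beta\|_{4h}}{\sqrt{\nu(h)}}+\frac{|\beta\cdot t|}{\sqrt n}. \tag{4.8}$$
*Moreover, w.o.p.,*
$$\sum_{j\le k-3}c_j^2\le M^Cn^{-\gamma},\qquad\text{and}\qquad\|\mathbf c\|^2\le M^C\delta\ \text{ if }\sigma_k\le M. \tag{4.9}$$
*Every unit vector $\lambda$ determined by $\mathcal T_k$ satisfies, w.o.p.,*
$$|\lambda\cdot q_k|\prec1+\sqrt n\,\|\mathbf c\|^2 . \tag{4.10}$$

**Proof.** Define $y\in V$ by $y\cdot v_j=\beta_j$ and $y\cdot X=0$. Then $y\cdot v=\beta\cdot\mathbf c$. Let $E_h$ be the span of the $X_j$ with $k-h\le j\le k$. Since $P_{E_1}y=0$, the vector $y$ is the sum over dyadic $h<k$ of
$$y_h=(P_{E_{2h}}-P_{E_h})y .$$
The vector $y_h$ is orthogonal to $X_j$ for $j\ge k-h$, and $\varphi_h$ is orthogonal to $X_j$ for $j\le k-h$. Hence $y_h\odot\varphi_h$ is free, and Lemma 4.3(i) gives $|y_h\cdot v|\prec\|P_{E_{2h}}y\|/\sqrt{\nu(h)}$.

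By Lemma 3.2(a), treating $e_0,v_0,\dots,v_{k-1}$ as orthonormal changes norms by at most a power of $\ell$. Put $j=\max(k-2h,0)$. In that metric, $X_j,v_j,\dots,v_{k-1}$ form an orthogonal basis of $E_{2h}$, and $|y\cdot X_j|\le\|t\|\,\|\beta\|_{2h}$.

If $4h\le k$ or $\|t\|\le1$, then $\|t\|\lesssim R_j$, and so $\|P_{E_{2h}}y\|\prec\|\beta\|_{2h}$. Otherwise $n\prec\nu(h)$ by Lemma 3.2(d), and we use $\|y\|\prec\|\beta\|+|\beta\cdot t|$. This proves (4.8).

Apply (4.8) to coordinate vectors and use (3.2). Together with Lemma 4.3(iii) and the bound $t_{k-1}/\|d_k\|\lesssim M\sigma_k/m$, this gives (4.9).

For (4.10), expand $q_k$ using $v=\theta e_{k+1}+P_Vv$. The vector $Q(e_{k+1},e_{k+1})$ is standard Gaussian given $\mathcal T_k$ and $d_k$. Lemma 4.3(ii), with $h=k+1$, gives $|\lambda^TQ(e_j,P_Wv)|\prec1$ for each $j\le k$. The three terms of $\lambda\cdot q_k$ are therefore $\prec1$, $\prec\sqrt k\|\mathbf c\|$ and $\lesssim\sqrt n\|\mathbf c\|^2$. Since $k\le4\sqrt n$, the result follows. $\square$

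## 5 The Line Search

We first improve the bound (4.1) for the single equation $g$.

**Lemma 5.1** *W.o.p., the restriction of $g-g(e_0,e_0)\,e_0\odot e_0$ to $V\times V$ has norm at most $M^C\rho$.*

**Proof.** We begin with the numbers $y_j=g(v_j,v_j)=\hat f_k\cdot q_j$. For $j<i<k$, (4.9) and (4.10) give
$$|\kappa_i|+|q_i\cdot q_j|/\sqrt n\le M^C(1+\sqrt n\,\delta_i).$$
The right sides sum to at most $M^C\sqrt n$. Also $t_i^2/\|f_i\|=\xi_i\rho_i/n\lesssim M\rho/n$.

Since $\|f_{i+1}\|\ge(1-\alpha_i)\|f_i\|-t_i^2|\kappa_i|$, the recursion for $f_i$ yields
$$|\hat f_{i+1}\cdot q_j|\le\Big(1+\frac{CM\rho|\kappa_i|}n\Big)|\hat f_i\cdot q_j|+\frac{CM\rho}n|q_i\cdot q_j| .$$
The product of the factors in parentheses is $1+o(1)$, because $\rho/\sqrt n=m^{-1/2}$. Starting at $i=j$ and using (G2), we obtain $|y_j|\le M^C\rho$.

Let $\bar g$ be the mean of $g$ under the Gaussian law conditioned on (4.2), without the weights. It is the form of least Frobenius norm that satisfies the constraints. Given the other equations, $g-\bar g$ is centered Gaussian with covariance at most the identity and a weight of degree $k$. By (4.3) and a net on the sphere of $V$, its norm there is $\prec\sqrt{k+1}\lesssim\rho$.

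It remains to bound $\bar g$. By Lemma 3.2(a), there is a form $G=\sum_j\mu_jv_j\odot v_j$ with $G(v_j,v_j)=y_j$ and $\|G\|\lesssim\max|\mu_j|\le M^C\rho$. The difference
$$G'=\bar g-G-g(e_0,e_0)\,e_0\odot e_0$$
is the form of least Frobenius norm with $G'(e_0,e_0)=G'(v_j,v_j)=0$ and
$$G'(X_j,v_j)=g(X_j,v_j)-G(x_j,v_j).$$
When $e_0,v_0,\dots,v_{k-1}$ are treated as orthonormal, all these constraints are mutually orthogonal. Therefore
$$\|G'\|_F^2\prec\sum_{j<k}\Big(\sigma_j^2+\frac{G(x_j,v_j)^2}{R_j^2}\Big)\prec M^2k+\|G\|^2 .$$
In the last step we applied (3.3) on each dyadic range of $R_j$. Since $k\lesssim\rho^2$, the proof is complete. $\square$

**Lemma 5.2** *W.o.p., $|\kappa_k|\le\ell+M^C\rho\delta$, and the following statements hold.*

*(i) If $k$ is ordinary, then $|g(v_k,v_{k-1})|\le\rho$ when $k\ge1$, and*
$$\|q_k\|^2/n=1+O(n^{-\gamma/3}),\qquad\operatorname{sign}(\det J_k)\,\sigma_k=\sqrt2Z+O(n^{-\gamma/3}).$$
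*Here $Z$ is standard normal given $\mathcal T_k$ and $\det J_0,\dots,\det J_{k-1}$.*

*(ii) If $k$ is exceptional, then $\theta\ge\ell^{-5}$, $\ |c_{k-1}|,|c_{k-2}|\le2$, $\ \sigma_k\prec1$, $\ |\kappa_k|\prec\rho$, and $n\prec\|q_k\|^2$.*

*In addition, after an event of probability $O(n^{-D})$ for every $D$ is discarded, the conditional probability of $\sigma_k\le s$ given $\mathcal T_k$ is $\lesssim s$ in case (i), and $\lesssim\ell^5s$ in case (ii).*

**Proof.** Put $z_j=\operatorname{adj}(J_j)\hat f_k$ for $j\le k$. These vectors depend only on the equations other than $g$, and
$$\det J_j=2g(X_j,z_j).$$
The vector $z_k$ is parallel to $v$, and $\sigma_k=2|g(X,v)|/R$.

Orthonormalize $P_Wz_0,\dots,P_Wz_{k-1}$ in order, obtaining $w_0,\dots,w_{k-1}$. Take $w_j=0$ in case of dependence. Let $U$ be their span, and decompose
$$v=P_Vv+P_Uv+v^\perp .$$
Given the other equations, the components of $g$ involving $v^\perp$ enter neither the constraints nor the weights. They are exactly Gaussian and independent of the earlier determinants. By Lemma 4.3(ii) and (3.2),
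$$\|P_Uv\|^2\le M^C\delta,\qquad\sum_{j\le k-2}(w_j\cdot v)^2\le M^Cn^{-\gamma}\theta^2 . \tag{5.1}$$

*The contribution of $U$.* For dyadic $h$, consider $\sum_{k-2h<j\le k-h}g(X,w_j)w_j$. Its coefficients enter fewer than $2h$ determinants, so its norm is $\prec R\sqrt h$ by (4.3). By Lemma 4.3(ii), its inner product with $v$ is $\prec R\sqrt{h/\nu(h)}$. Hence $|g(X,P_Uv)|/R$ is at most $M^Cn^{-\gamma/2}$ if $k$ is ordinary, and is $\prec1$ otherwise.

*The contribution of $V$.* Put $\beta_j=2g(X,v_j)$. The previous line search was exact, so $\beta_{k-1}=0$. Furthermore,
$$\beta_j=\hat f_k\cdot J_jv_j+2g(x_k-x_j,v_j).$$
By (G2), (3.3), Lemma 5.1 and Lemma 3.2(d),
$$\|\beta\|_{4h}\le M^CR\sqrt{h(m+h)/m},\qquad\|\beta\|\le M^CR\rho .$$
The sum over $h\ge2$ in (4.8) is therefore at most $M^CRn^{-\gamma/2}$.

For the last term of (4.8), we have $|\beta\cdot t|\le M^CR^2\rho$. We also have
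$$\beta\cdot t=2\|f_k\|-2g(e_0,e_0)-2g(x_k,e_0)=O(\sqrt n+M^CR\rho).$$
Taking the smaller bound gives $|\beta\cdot t|/\sqrt n\le M^CRm^{-1/4}$. Thus
$$|g(X,P_Vv)|\prec|\beta_{k-2}|/\sqrt{\nu(1)}+M^CRn^{-\gamma/2}. \tag{5.2}$$

*Case (i).* The first term in (5.2) is now as small as the second. It follows that $\sigma_k\le M$, so (4.9) and (5.1) give $\|v^\perp\|=1-O(n^{-\gamma/3})$. Orient $v^\perp$ by $z_k$. Then $2g(X,v^\perp)/R$ is centered normal with variance $2\|v^\perp\|^2$, which proves the formula for $\sigma_k$. The formula for $\|q_k\|$ follows from (4.1), (4.9) and the Gaussian law of $Q(e_{k+1},e_{k+1})$.

The terms of $g(v,v)$ containing $v^\perp$ sum to at most $\ell$ in absolute value. Lemma 5.1 bounds $g(P_Vv,P_Vv)$. The remaining terms are centered Gaussian with a weight of degree $k$, and so are $\prec\rho\|v-v^\perp\|^2$. This proves $|\kappa_k|\le\ell+M^C\rho\delta$. The same decomposition gives $|g(v,v_{k-1})|\le\ell+M^C\rho\sqrt\delta\le\rho$.

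*Case (ii).* The indices $k-2$ and $k-1$ are ordinary. Hence $v_{k-2},v_{k-1}$ are nearly orthonormal, and $\nu(1)\gtrsim\ell^{-4}$. Over these two steps $\hat f$ changes by $\prec\rho/\sqrt n$. By (G2), (4.1) and case (i) at index $k-1$, the norm of $g$ on the span of these two directions is $\prec\rho$. This gives $|\beta_{k-2}|\prec R$, and (5.2) yields $\sigma_k\prec1$.

Let $y$ be the vector in the proof of Lemma 4.4 that corresponds to the coordinate $c_{k-2}$. It lies in $\operatorname{span}(e_0,e_{k-1},e_k)$ and has norm $O(1)$. Apply Lemma 4.3(i) to $y\odot\varphi_1$, and use Lemma 4.3(iii). We obtain
$$|c_{k-2}|+|c_{k-1}|\lesssim\ell^4\theta+o(1).$$
The other coefficients have total norm $o(1)$ by (4.9). Since $\|v\|=1$, we conclude that $\theta\ge\ell^{-5}$ and $|c_{k-2}|,|c_{k-1}|\le2$.

The general estimate for $\kappa_k$ now follows as in case (i). Using the bound for $g$ on the last two directions, and (4.9) for the others, we also get $|\kappa_k|\prec\rho$. Finally, $q_k$ contains the independent Gaussian term $\theta^2Q(e_{k+1},e_{k+1})$, so $\|q_k\|\gtrsim\theta^2\sqrt n$.

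*Small values of $\sigma_k$.* Let $v'$ be the component of $P_Wv$ orthogonal to $w_0,\dots,w_{k-2}$. By (5.1), $\|v'\|\ge\theta/2$ w.o.p. The normalized component of $g$ along $X\odot v'$ is Gaussian with a weight of degree at most one. Such a law has a density bounded by an absolute constant. The last assertion follows. $\square$

## 6 Proof of Theorem 2.1

The history $\mathcal T_0$ is active with probability tending to one. Follow the iteration until the first history that is not active. We show that this history is still good with probability tending to one. All sums below run over the active indices.

*Conditions (G2) and (G3).* At an ordinary index, Lemma 5.2 and (2.2) give $\sigma_k\le\ell$ and
$$\tfrac12\psi'(s)=2s^3-\sigma_k+O(n^{-\gamma/4})\qquad(0\le s\le\ell).$$
The first local minimizer therefore satisfies $s^3=\sigma_k/2+O(n^{-\gamma/4})$. Consequently
$$\xi_k=|Z/\sqrt2|^{2/3}+O(n^{-c}),\qquad\eta_k=|Z/\sqrt2|^{4/3}+O(n^{-c}).$$
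At an exceptional index, Lemma 5.2(ii) makes $\psi'(s)$ positive at some $s\prec1$, so $\xi_k,\eta_k\prec1$. This proves (G2).

A stretch contains at most one exceptional index. Azuma's inequality, applied to $\min(\xi_k,M)$ and $\min(\eta_k,M)$, shows that their sums over a stretch differ from $a_1L$ and $a_2L$ by $O(M\ell\sqrt L)=o(L/\ell)$. This proves (G3).

*Condition (G1).* By (2.2) and (4.1), $\psi'$ is negative up to a constant multiple of $\min(\sigma_k^{1/3},\sigma_k\rho_k/|\kappa_k|)$. Thus
$$A_k\gtrsim\min\big(m_k\sigma_k^{2/3},\ n\sigma_k^2/\kappa_k^2\big).$$
Define
$$p_k(y)=(y/m_k)^{3/2}+\ell\sqrt{y/n}+M^C\delta_k\sqrt{y/m_k}.$$
By Lemma 5.2, the conditional probability of $A_k\le y$ is $\lesssim p_k(y)$ at ordinary indices and $\lesssim\ell^5p_k(y)$ at exceptional ones, apart from negligible events. Lemma 3.2(c) gives
$$\sum_kp_k(y)\lesssim\ell\sqrt y+o(1)\quad(y\le n^\gamma),\qquad\max_kp_k(n^\gamma)\le n^{-2\gamma}.$$

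The expected number of pairs of short steps at most $L$ apart is therefore $\prec n^{\gamma/2}Ln^{-2\gamma}=o(1)$. A short step among the first $L$ also has probability $o(1)$. In the absence of these events, short steps occur only at ordinary indices. Taking $y=\ell^{-4}$ shows that, with probability tending to one, all of them satisfy $A_k\ge\ell^{-4}$.

Next use $\mathbb E\min(1,1/A)=\int_1^\infty\mathbb P(A\le y)\,y^{-2}\,dy$, bounding probabilities by one where necessary. The conditional expectations of $\min(1,1/A_k)$ sum to
$$\prec\sum_k\Big(\frac1{m_k}+\frac1{\sqrt n}+\frac{M^C\delta_k}{\sqrt{m_k}}\Big)\prec1 .$$
Markov's inequality completes (G1).

*Condition (G4).* Lemma 5.2 and (4.9) give the bounds on $\theta_k$ and $\mathsf C_0$. By (4.9), the first two superdiagonals of $\mathsf C-\mathsf C_0$ have entries at most $M^Cn^{-\gamma/2}$.

Let $\mathsf D$ be the rest of $\mathsf C$, with columns $\mathsf d_k$. By (4.9),
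$$\|\mathsf d_k\|^2\le M^Cn^{-\gamma},\qquad\sum_k\|\mathsf d_k\|^2\le M^C .$$
For $i<k$, the column $\mathsf d_i$ is determined by $\mathcal T_k$. Applying (4.8) and (3.2) with $\beta=\mathsf d_i$ gives
$$(\mathsf d_i\cdot\mathsf d_k)^2\le M^C\Big(n^{-\gamma}\sum_j\frac{\mathsf D_{ji}^2}{k-j}+n^{-3/4}\|\mathsf d_i\|^2\Big).$$
Summing over $k$ and then over $i$, we find
$$\|\mathsf D\|^4\le\|\mathsf D^T\mathsf D\|_F^2\le M^Cn^{-\gamma}.$$
This proves (G4).

*Conclusion.* Since $\|f_j\|\ge0$, Lemma 3.2(b) shows that a good history has $k\le(\pi/(2\omega)+o(1))\sqrt n$. As $\pi/(2\omega)<4$, the restriction $k\le4\sqrt n$ is never reached.

Hence, with probability tending to one, the first inactive history is good, and its index is $K$. Lemma 3.2(b) proves part (ii) of the theorem. Since $\|f_K\|/\sqrt n\to0$, it also proves part (i).

If $k\le\tau\sqrt n$, then $\mathcal T_k$ is active and $k$ is ordinary with probability tending to one, uniformly in $k$. The variable $Z$ in Lemma 5.2(i) is independent of $\det J_{k-1}$, and $\det J_k$ has the sign of $Z$ unless $|Z|\lesssim n^{-\gamma/3}$. This proves part (iii). $\square$

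## 7 Final Remarks

In this model the singular set slows the line search Newton method but does not stop it above the residual level $n^{-1/4+\varepsilon}$. The curvature term identified in [5] involves only one component of $Q(v_k,v_k)$, whereas the quartic term of the merit function involves all $n$ of them. The quartic term therefore determines nearly every step. The resulting steps are long enough to cross the singular set and to produce a new, nearly orthogonal direction. Short steps are isolated, and the iteration recovers from each of them at once.

The steplength is $\alpha_k=\sigma_k\sqrt{\xi_k}/m_k$, and $m_k$ becomes of order one when the residual is of order $n^{-1/4}$. Our analysis thus covers the damped phase of the iteration up to a factor $n^\varepsilon$ in the residual. It does not determine the probability that the remaining iterations converge to an exact root, and it does not treat higher degrees or backtracking line searches.
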